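\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\nm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Cd}{C_{\rm down}}
\begin{document}

\title{The Exact Convergence Exponent of Nash Seeking in Large Contractive Games over Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ players who seek a Nash equilibrium by communicating with system nodes over noisy, power-limited channels. The signal sent to a player may be any function of that player's utility function and of the actions received so far. Nekouei, Nair, Alpcan and Evans lower bounded the number of iterations by the ratio of the Kolmogorov capacity of the action space to the total downlink capacity. We determine how far this bound can be raised for large games whose best-response map is a Euclidean $\lambda$-contraction preserving a ball. Let $C$ be the downlink capacity per player, and let $N\to\infty$ with $C$ bounded and the relative accuracy fixed. For every noise distribution, we prove that the worst-case mean-square error cannot decay faster than by the factor $\lambda^2+(1-\lambda^2)e^{-2C}$ per iteration. For Gaussian downlinks with equal variances, a linear scheme attains this factor on every game in the class. Hence, at small $C$, the known bound is too small by the factor $1/(1-\lambda^2)$: the slowdowns due to strategic coupling and to limited capacity multiply. For large strongly monotone games, we obtain a lower bound proportional to the product of the condition number and the number of players.
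\end{abstract}

\section{Introduction}
\subsection{Motivation}
Two effects slow down the distributed computation of a Nash equilibrium (NE). The first is communication. To locate a point in an $N$-dimensional ball of radius $R$ to accuracy $\epsilon$, players who each receive $C$ nats per iteration need about $C^{-1}\log(R/\epsilon)$ iterations. The second is strategic coupling. If the best-response map is a $\lambda$-contraction, best-response dynamics may need $\log(R/\epsilon)/\log(1/\lambda)$ iterations even over perfect channels.

One might hope that good coding lets the players pay only the larger of these two costs. We show that this is impossible in large games, and we find the exact trade-off for Gaussian channels.

\subsection{Related Work}
Our model is due to Nekouei, Nair, Alpcan and Evans \cite{NNAE}. Under their general computation model, Theorem~1 of \cite{NNAE} lower bounds the number of iterations for accuracy $\epsilon$ and confidence $1-\delta$ by
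\begin{equation}\label{eq:old}
\frac{(1-\delta)\log\mathcal M_{2\epsilon}(\mathcal S)-\log 2}{\Cd}.
\end{equation}
Here $\mathcal M_{2\epsilon}(\mathcal S)$ is the $2\epsilon$-packing number of the action space and $\Cd$ is the total downlink capacity. This bound counts the information needed to describe the NE, and does not depend on the coupling.

In distributed optimization, lower bounds on the number of bits were proved in \cite{TL,AK,Ghadiri}. The bounds of \cite{TL,AK} do not grow with the condition number, and \cite{AK} raises this dependence as a question. The paper \cite{VWW} treats the exact solution of linear systems without a conditioning assumption. Lower bounds that grow with the condition number are known for query models and for restricted update rules \cite{NY,AS,Ibrahim,Shamir}. They count queries or rounds, and do not cover nodes that may encode their functions arbitrarily.

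Quantized iterations for fixed points and games are analyzed in \cite{CL,Magnusson,Ren}. The closest exact trade-off known to us is that of Lin, Kostina and Hassibi \cite{LKH}. With a single worker who knows the whole objective, their quantized gradient descent contracts, in high dimension, by the larger of the unquantized factor and $e^{-C}$. They leave the multi-worker case open. Our result shows that the analogous factor $\max\{\lambda,e^{-C}\}$ is unattainable in large games, where each encoder knows one coordinate of the contraction.

\subsection{Contributions}
Our results are expressed through the exponent
\begin{equation}\label{eq:Gamma}
\Gamma(C)=-\tfrac12\log\!\left(\lambda^2+(1-\lambda^2)e^{-2C}\right),\qquad C=\Cd/N.
\end{equation}
First, let $N\to\infty$ with $\lambda$, $\delta$ and $\epsilon/R$ fixed and $C$ bounded. We show that at least $(1-\delta-o(1))\log(R/\epsilon)/\Gamma(C)$ iterations are needed, whatever the algorithm, the computation model and the noise distribution. The hard games are quadratic. Second, for Gaussian downlinks with equal variances and every $N$, we show that $(\log(R/\epsilon)+O(1))/\Gamma(C)$ iterations suffice for all $\lambda$-contractive games, including nonlinear ones. In the Gaussian case, \eqref{eq:old} can therefore be improved on large games of this class by the factor $C/\Gamma(C)$ and, for small $\epsilon/R$ and $\delta$, by no more.

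Several ingredients are borrowed. The upper bound combines averaged fixed-point iteration with the scheme of Schalkwijk and Kailath \cite{SK}. The recursion behind \eqref{eq:Gamma} resembles the one in Gaussian sequential rate-distortion theory \cite{TSM}. The lower bound uses the rectangle property of protocols \cite{KN}, and the idea of revealing a little side information to remove correlations \cite{Montanari,Eldan}. Placing orthogonal matrices with zero diagonal at the vertices of a graph is an idea from \cite{HSW}.

Section~\ref{sec:model} describes the model. The results are stated and discussed in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:conc} concludes.

\section{System Model}\label{sec:model}
\subsection{Game-theoretic Set-up}
Player $i\in\{1,\dots,N\}$ has a real action $x^i$ and a utility function $u_i:\R^N\to\R$. The action space is the Euclidean ball $\mathcal S=\{x:\nm{x}\le R\}$. A point of $\mathcal S$ is an NE if no player can gain by a unilateral deviation within $\mathcal S$.

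\begin{definition}
For $0<\lambda<1$, the class $\mathcal G_\lambda$ consists of the games with the following properties.
\begin{enumerate}
\item Each $u_i(\cdot,x^{-i})$ is strictly concave and has a maximizer $f_i(x^{-i})$ on $\R$.
\item The best-response map $f=(f_1,\dots,f_N)$ satisfies $\nm{f(x)-f(x')}\le\lambda\nm{x-x'}$ on $\R^N$, and $f(\mathcal S)\subseteq\mathcal S$.
\end{enumerate}
\end{definition}

The fixed point $x^\star$ of $f$ is the unique NE of such a game. Indeed, $x^\star$ is an NE, and every interior NE is a fixed point. At an NE $x$ on the boundary, $(f_i(x^{-i})-x^i)x^i\ge0$ for every $i$. Thus $\ip{f(x)}{x}\ge R^2$, which forces $f(x)=x$ because $\nm{f(x)}\le R$.

\subsection{Communication Model and Nash Seeking Algorithms}
We use the general computation model of \cite{NNAE}. Each player is served by one utility system node (USN). In iteration $k$, a USN receives through additive-noise uplinks the actions that affect the utility functions of its players. It then sends to each such player $i$ the real number
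\[
y^i_k=\mathcal O_{k,i}(\text{actions received in iterations }1,\dots,k;\ u_i),
\]
where $\mathcal O_{k,i}$ is an arbitrary functional. Player $i$ observes $\hat y^i_k=y^i_k+V^i_k$. The players also receive noisy values of the constraint function from a constraint system node.

Under an algorithm $\mathcal A$, the action $x^i_k$ is an arbitrary function of the past observations of player $i$. As in \cite{NNAE}, it may be any real number. After $T$ iterations, the output is $x_{T+1}=(x^i_{T+1})_i$.

\subsection{Modeling Assumptions and Notations}
All maps are measurable, and all noise terms are independent. For each $i$, the $V^i_k$ are identically distributed. The uplink noise has finite, possibly zero, variance. A \emph{scheme} is a pair $(\mathcal O,\mathcal A)$ that satisfies the average power constraint
\[
\frac1T\sum_{k=1}^T\sum_{i=1}^N\E\,(y^i_k)^2\le\alpha
\]
for every game in the class under consideration. The total downlink capacity is
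\[
\Cd=\sup\{\I(Y;Y+V):\E\nm{Y}^2\le\alpha\},
\]
where $V=(V^i_1)_i$ is independent of $Y$. We write $C=\Cd/N$. Logarithms are natural. For matrices, $\nm{\cdot}$ is the operator norm, $\nm{\cdot}_F$ is the Frobenius norm, and $\ip{\cdot}{\cdot}$ is the Frobenius inner product.

\subsection{The Complexity Criterion}
The complexity $T^\star_{\epsilon,\delta}(\mathcal G_\lambda)$ is the least $T\ge1$ for which some scheme satisfies $\Pr(\nm{x_{T+1}-x^\star}\ge\epsilon)\le\delta$ on every game in $\mathcal G_\lambda$. This is the criterion of \cite{NNAE}, minimized over the computation model. We also use the minimax mean-square error
\[
\mathcal E^\star_T(\mathcal G_\lambda)=\inf_{(\mathcal O,\mathcal A)}\ \sup_{\mathcal G_\lambda}\ \E\nm{x_{T+1}-x^\star}^2/R^2 .
\]

\section{Results and Discussions}\label{sec:results}
\subsection{General Computation Model and General Channels}
Our main result places no restriction on the noise distribution.

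\begin{theorem}\label{th:lower}
Fix $\lambda,\delta,\epsilon/R\in(0,1)$ and $C_0<\infty$. As $N\to\infty$, uniformly over all channels with $0<C\le C_0$ and over all $T\ge1$,
\begin{align}
\mathcal E^\star_T(\mathcal G_\lambda)&\ge e^{-2T\Gamma(C)}-o(1),\label{eq:lowmse}\\
T^\star_{\epsilon,\delta}(\mathcal G_\lambda)&\ge(1-o(1))\frac{\log(R/\epsilon)}{\Gamma\!\left(C/(1-\delta)\right)}\ \ge\ (1-\delta-o(1))\frac{\log(R/\epsilon)}{\Gamma(C)}.\label{eq:lowT}
\end{align}
Both bounds already hold for the subclass of games with $u_i=-\frac12(x^i)^2+x^if_i(x^{-i})$ and $f$ affine.
\end{theorem}
\begin{IEEEproof}
See Subsection~\ref{pf:lower}.
\end{IEEEproof}

For the ball, $\log\mathcal M_{2\epsilon}(\mathcal S)\le N\log(1+R/\epsilon)$. For small $\epsilon/R$, Theorem~\ref{th:lower} therefore improves \eqref{eq:old} by the factor
\[
\frac{C}{\Gamma(C)}\ge\max\left\{\frac1{1-\lambda^2},\ \frac{C}{\log(1/\lambda)}\right\}.
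\]
When $C$ and $1-\lambda$ are both small, $\Gamma(C)$ is close to $2C\log(1/\lambda)$. For example, take $\lambda=0.99$ and $C=0.01$. Each effect alone costs about $100$ iterations per nat of accuracy, while $1/\Gamma(C)$ exceeds $5000$.

The reason is that information sent to one player creates new uncertainty for the others. In the hard games, moving the actions by $\Delta$ removes $\nm{\Delta}^2$ from the squared distance to the best responses. It also moves the best responses by $\lambda\nm{\Delta}$ in a direction about which almost nothing has been transmitted. Only the fraction $1-\lambda^2$ of the progress remains.

The same games give a bound in terms of the condition number.

\begin{corollary}\label{cor:mono}
Fix $\kappa>1$ and $\mu>0$. Consider the quadratic games on $\mathcal S$ whose negative pseudo-gradient $-(\partial u_i/\partial x^i)_i$ is $\mu$-strongly monotone and $\kappa\mu$-Lipschitz. In the limit of Theorem~\ref{th:lower}, every scheme that comes within $\epsilon$ of an NE of each such game with probability at least $1-\delta$ has
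\[
T\ge(1-\delta-o(1))\,\frac{(\kappa+1)^2}{4\kappa}\cdot\frac{N\log(R/\epsilon)}{\Cd}.
\]
\end{corollary}
\begin{IEEEproof}
Take $\lambda=(\kappa-1)/(\kappa+1)$. For the subclass in Theorem~\ref{th:lower}, the negative pseudo-gradient $x-f(x)$ is $(1-\lambda)$-strongly monotone and $(1+\lambda)$-Lipschitz. Multiply the utilities by $\mu/(1-\lambda)$, and use $\Gamma(C)\le(1-\lambda^2)C$ in \eqref{eq:lowT}.
\end{IEEEproof}

\subsection{Gaussian Downlink Channels}
The next theorem shows that the exponent in Theorem~\ref{th:lower} is attained.

\begin{theorem}\label{th:upper}
Let the $V^i_k$ be centered Gaussian with a common variance $\sigma^2>0$, so that $C=\frac12\log(1+\alpha/(N\sigma^2))$. For all $N$, $T$, $\alpha>0$, $0<\epsilon<R$ and $0<\delta<1$,
\[
\mathcal E^\star_T(\mathcal G_\lambda)\le\frac{10\,e^{2C}}{(1-\lambda)^2}\,e^{-2T\Gamma(C)},\qquad
T^\star_{\epsilon,\delta}(\mathcal G_\lambda)\le\left\lceil\frac{\log\frac R\epsilon+C+\frac12\log\frac{10}{\delta(1-\lambda)^2}}{\Gamma(C)}\right\rceil .
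\]
\end{theorem}
\begin{IEEEproof}
See Subsection~\ref{pf:upper}.
\end{IEEEproof}

The scheme sends $f_i-x^i$, evaluated at the current estimate of the NE, with a geometrically increasing gain. For the quadratic games of Theorem~\ref{th:lower}, this signal is the partial derivative of $u_i$. In large games, no encoding of the utility functions has a better exponent than these amplified partial derivatives.

\begin{corollary}\label{cor:exact}
For the channels of Theorem~\ref{th:upper}, with $\lambda$ fixed and $C=C(N)$ bounded,
\[
\lim_{\delta\to0}\ \lim_{\epsilon/R\to0}\ \lim_{N\to\infty}\ \frac{\Gamma(C)\,T^\star_{\epsilon,\delta}(\mathcal G_\lambda)}{\log(R/\epsilon)}=1,
\]
where the two inner limits may be read as either upper or lower limits.
\end{corollary}
\begin{IEEEproof}
Combine Theorems~\ref{th:lower} and~\ref{th:upper}.
\end{IEEEproof}

In particular, if $\alpha$ and $\sigma^2$ are fixed, then $C\to0$. In the sense of Corollary~\ref{cor:exact}, the complexity is then
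\[
\frac{N\log(R/\epsilon)}{(1-\lambda^2)\,\Cd}.
\]

\begin{remark}
The loss comes from a specific feature of the model in \cite{NNAE}: the signal $y^i_k$ depends directly on $u_i$ alone. A node allowed to use all the utility functions could compute $x^\star$. It could then run the scheme of Theorem~\ref{th:upper} on the constant map $x^\star$, with $\lambda=0$, and attain the exponent $C$.
\end{remark}

\begin{remark}
The order of limits is part of the result. We make no claim about the exponent when $N$ is fixed and $\epsilon\to0$. Nor do we claim that Theorem~\ref{th:lower} is tight for other channels, or that Corollary~\ref{cor:mono} is tight.
\end{remark}

\section{Derivations of Results}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{th:lower}}\label{pf:lower}
The proof has five steps.
\begin{enumerate}
\item We construct a random game in which each group of players holds an independent random orthogonal matrix.
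\item We add a few symbols to the transcript, so that every linear statistic of these matrices is conditionally concentrated.
\item We show that the conditional means of the inputs to the groups have nearly equal norms.
\item We bound the progress between stopping times by the information in the transcript.
\item We choose the stopping times and conclude.
\end{enumerate}
Put $\beta^2=1-\lambda^2$. The function $\Gamma$ is increasing and concave, with $\Gamma(0)=0$ and $\Gamma'(0)=\beta^2$. This gives the second inequality in \eqref{eq:lowT}. Up to and including Lemma~\ref{lem:main}, we consider a sequence of schemes with $N\to\infty$ such that
\begin{equation}\label{eq:star}
TC\text{ is bounded, and }T\text{ is either constant or tends to infinity.}
\end{equation}

\subsubsection{Constructing the Random Game}
We use two classical results.
\begin{itemize}
\item For every odd prime $q$, there is an orthogonal matrix of order $q+1$ with zero diagonal and all other entries $\pm q^{-1/2}$ \cite{Paley}.
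\item For every prime $q\equiv1\pmod4$, there are connected $(q+1)$-regular bipartite graphs of arbitrarily large girth whose eigenvalues other than $\pm(q+1)$ have modulus at most $2\sqrt q$ \cite{LPS}.
\end{itemize}

\begin{lemma}\label{lem:graph}
Let $q\equiv1\pmod 4$ be prime and let $g\ge1$. For arbitrarily large $n$, there is an orthogonal $n\times n$ matrix $H=[h_{jl}]$ such that:
\begin{enumerate}
\item[(a)] every row and every column has $q^2$ nonzero entries, each equal to $\pm1/q$;
\item[(b)] in the digraph with an arc $j\to l$ whenever $h_{jl}\ne0$, distinct walks from one vertex with lengths in $\{0,\dots,g\}$ have distinct endpoints;
\item[(c)] $Q=[h_{jl}^2]$ satisfies $\nm{Q-J}\le4/\sqrt q$, where $J$ has all entries $1/n$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Take a graph as above with girth greater than $4g+2$, and index the coordinates by its $n$ edges. Let $H_1$ be block diagonal, with a copy of the zero-diagonal orthogonal matrix on the edges at each left vertex. Define $H_2$ in the same way from the right vertices, and put $H=H_1H_2$.

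A nonzero term in an entry of $(H_1H_2)^r$ corresponds to a non-backtracking walk with $2r+1$ edges that starts at a right vertex. Two such walks with $r\le g$ and the same first edge have at most $4g+2$ edges in total, so their union is a tree. If their last edges agree, the walks coincide. This proves (b), and shows that each entry of $H_1H_2$ has at most one nonzero term. Statement (a) follows.

It also follows that $Q=Q_1Q_2$, where $Q_s$ is the entrywise square of $H_s$. We have $Q_s=E_s+(E_s-I)/q$, where $E_s$ is the projection that averages over the blocks of $H_s$. Since $\nm{Q_s}\le1$, we get $\nm{Q-E_1E_2}\le2/q$. The nonzero singular values of $E_1E_2$ are those of the biadjacency matrix divided by $q+1$, and the largest belongs to the constant vector. Hence $\nm{E_1E_2-J}\le2\sqrt q/(q+1)$, which gives (c).
\end{IEEEproof}

Put $B=(q+1)^{g+1}$. We let $q,g,n$ grow so slowly with $N$ that
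\[
q\to\infty,\qquad g\to\infty,\qquad B^5\le n\le\log N .
\]
Form $n$ groups of $m=\lfloor N/n\rfloor$ players. The remaining players have $f_i=0$ and affect nobody, so we omit their coordinates. By rescaling the actions, assume $R^2=n$. From here on, subscripts $j$ and $l$ denote the block in $\R^m$ that belongs to a group.

Fix a unit vector $e\in\R^m$ and let $\Pi=I-ee^\top$. Let $U_1,\dots,U_n$ be independent Haar distributed $m\times m$ orthogonal matrices. The $j$th block of the best-response map is
\begin{equation}\label{eq:game}
[f(x)]_j=U_jc_j(x),\qquad c_j(x)=\beta e+\lambda\Pi\sum_lh_{jl}x_l .
\end{equation}
Since $h_{jj}=0$, the coordinate $f_i$ does not depend on $x^i$, and we set $u_i=-\frac12(x^i)^2+x^if_i(x^{-i})$. The map $f$ is affine and $\lambda$-Lipschitz, and $\nm{f(x)}^2\le n\beta^2+\lambda^2\nm{x}^2$. So every realization belongs to $\mathcal G_\lambda$. The utility functions of group $j$ are determined by $U_j$.

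Let $z^{(0)}=0$ and $z^{(r+1)}=f(z^{(r)})$. Write $w=z^{(g)}$, $z=z^{(g+1)}$ and $c_j=c_j(w)$, so that $z_j=U_jc_j$. Then
\begin{equation}\label{eq:trunc}
\nm{w},\nm{z}\le\sqrt n,\qquad\nm{z-w},\nm{z-x^\star}\le\lambda^g\sqrt n .
\end{equation}
By Lemma~\ref{lem:graph}(a), $\nm{z^{(r)}_j}\le B$ for $r\le g+1$. The block $z^{(r)}_j$ depends only on the matrices of the groups reachable from $j$ in fewer than $r$ steps. Lemma~\ref{lem:graph}(b) therefore gives the following property.
\begin{quote}
(D) For $r\le g$ and any $j$, the blocks $z^{(r)}_l$ with $h_{jl}\ne0$ depend on pairwise disjoint sets of matrices, none of which contains $U_j$.
\end{quote}

\subsubsection{Augmenting the Transcript}
We will twice use the Donsker--Varadhan inequality $\E_P\phi\le\mathsf D(P\|P')+\log\E_{P'}e^{\phi}$.

\begin{lemma}\label{lem:mean}
If $U$ is a Haar distributed $m\times m$ orthogonal matrix and $\F$ is any $\sigma$-field, then $\E\nm{\E[U|\F]}_F^2\le6\,\I(U;\F)/m$.
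\end{lemma}
\begin{IEEEproof}
Let $G$ have independent $\mathcal N(0,1/m)$ entries. In its polar decomposition $G=US$, the factor $U$ is Haar distributed and independent of $S$, and $\E S=bI$ for a scalar $b$. We have $\E\,{\rm tr}\,S^2=m$ and $\E\,{\rm tr}\,S^4=2m+1\le3m$, so H\"older's inequality gives $b^2\ge1/3$. Since $\E[G|U]=bU$, Jensen's inequality gives
\[
\E e^{\ip{\Theta}{U}}\le\E e^{\ip{\Theta}{G}/b}\le e^{3\nm{\Theta}_F^2/(2m)}\quad\text{for every matrix }\Theta .
\]
For a law $P$ with mean $M$, take $\phi=\ip{\Theta}{U}$ with $\Theta=mM/3$. This yields $m\nm{M}_F^2/6\le\mathsf D(P\|{\rm Haar})$. Apply this to the conditional law of $U$ and take expectations.
\end{IEEEproof}

We now describe an observer, which is used only in the analysis. Its initial $\sigma$-field $\F_0$ is generated by all noise terms except the $V^i_k$ of the $nm$ grouped players. Each iteration is split into $n$ turns. In turn $t=(k-1)n+j$, the observer first receives the outputs $\hat y^i_k$ of group $j$. It then repeats the following step for as long as possible, with $\eta=m^{-1/2}$.
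\begin{quote}
If the conditional covariance of $U_j$, viewed as a vector in $\R^{m^2}$, has an eigenvalue greater than $\eta$, choose a top eigenvector $\Theta$ with $\nm{\Theta}_F=1$ by a fixed measurable rule. Receive the extra symbol $\lfloor\ip{\Theta}{U_j}/\sqrt\eta\rfloor$.
\end{quote}
Let $\F_t$ be the observer's $\sigma$-field after turn $t$, and let $M_j(t)=\E[U_j|\F_t]$. By induction, the actions in iteration $k$ are $\F_{(k-1)n}$-measurable. The output of the algorithm is $\F_{nT}$-measurable.

\begin{lemma}\label{lem:trans}
Every turn ends almost surely, and the following hold.
\begin{enumerate}
\item[(a)] Given $\F_t$, the matrices $U_1,\dots,U_n$ are independent. A turn of group $j$ changes only the conditional law of $U_j$. Given $\F_{(k-1)n}$, the $n$ pairs formed by $U_j$ and the data received in turn $(k-1)n+j$ are independent.
\item[(b)] $\Var(\ip{\Theta}{U_j}|\F_t)\le\eta\nm{\Theta}_F^2$ for all $j$, $t$ and $\Theta$.
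\item[(c)] $\mathcal I:=\sum_j\I(U_j;\F_{nT})\le(1+o(1))\,T\Cd$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
An extra symbol lowers the conditional variance of $\ip{\Theta}{U_j}$ from more than $\eta$ to at most $\eta/4$. So it raises $\nm{M_j}_F^2$ by at least $3\eta/4$ in conditional expectation. As $\nm{M_j}_F^2$ is a submartingale bounded by $m$, the total number $L$ of extra symbols has finite mean, and
\begin{equation}\label{eq:L}
\tfrac34\eta\,\E L\le\sum_j\E\nm{M_j(nT)}_F^2\le6\,\mathcal I/m
\end{equation}
by Lemma~\ref{lem:mean}.

Given $\F_{(k-1)n}$, the outputs of group $j$ in iteration $k$ are functions of $U_j$ and that group's fresh noise. Conditioning on such a function preserves a product law and changes only its $j$th factor. The extra symbols of group $j$ are selected from this factor, so they are functions of the same kind. This proves (a) by induction. Part (b) holds at $t=0$, where the variance is $\nm{\Theta}_F^2/m$, and it is restored at the end of every turn.

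By (a), $\mathcal I=\I(U_1,\dots,U_n;\F_{nT})$. Expand this by the chain rule. The channels are independent and memoryless, so their outputs contribute at most $\sum_{k,i}\I(y^i_k;\hat y^i_k)$. To bound this sum, draw $k$ uniformly, and then draw $Y$ with independent coordinates distributed as the $y^i_k$. Then $\E\nm{Y}^2\le\alpha$, and
\[
\frac1T\sum_{k,i}\I(y^i_k;\hat y^i_k)=\I(Y;Y+V\,|\,k)\le\I(Y;Y+V)\le\Cd .
\]
For large $m$, an extra symbol takes at most $2m^{3/4}+2\le m$ values, and the past determines whether it is sent. So the extra symbols contribute at most $\E L\log m$. Thus $\mathcal I$ is finite, and \eqref{eq:L} gives $\mathcal I\le T\Cd+8\,\mathcal I\,m^{-1/2}\log m$. This proves (c).
\end{IEEEproof}

\subsubsection{Analyzing the Conditional Means}
All stopping times below refer to $(\F_t)$ and take values in $\{0,\dots,nT\}$. Conditional independence and Lemma~\ref{lem:trans}(b) also hold at such times. A bar denotes a conditional mean, as in $\bar z_j(\tau)=\E[z_j|\F_\tau]$. By (D) and Lemma~\ref{lem:trans}(a),
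\begin{equation}\label{eq:factor}
\bar z_j(\tau)=M_j(\tau)\,\bar c_j(\tau).
\end{equation}
We measure progress by
\[
p(\tau)=\frac1n\sum_j\nm{\bar z_j(\tau)}^2\in[0,1],\qquad p(0)=0.
\]

We use two notations for errors.
\begin{itemize}
\item $X\doteq Y$ means $\E\nm{X-Y}^2\le n^{O(1)}\eta$, uniformly over the groups. This bound tends to zero because $n\le\log N$. The relation is preserved by conditional expectations, by sums of $n^{O(1)}$ terms, and by products with factors bounded by $n^{O(1)}$.
\item $X_j\approx Y_j$ means $\frac1n\sum_j\E|X_j-Y_j|\to0$, where either side may be constant in $j$. This relation is preserved by averaging over $j$, by sums of boundedly many terms, and by fixed Lipschitz functions.
\end{itemize}

\begin{lemma}\label{lem:cond}
For every stopping time $\tau$:
\begin{enumerate}
\item[(a)] $\nm{\Cov(z_j|\F_\tau)}$ and $\nm{\Cov(c_j|\F_\tau)}$ are at most $(g+1)B^2\eta$;
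\item[(b)] $\nm{z^{(r)}_j}^2\doteq1-\lambda^{2r}$ for $r\le g+1$;
\item[(c)] $\nm{\bar c_j(\tau)}^2\approx\beta^2+\lambda^2p(\tau)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Condition on $\F_\tau$. Let $s_r=\max_l\nm{\Cov(z^{(r)}_l)}$, and let $c=c_j(z^{(r)})$ with $r\le g$. By (D), $c$ is independent of $U_j$, and
\[
\Cov(c)=\lambda^2\sum_lh_{jl}^2\,\Pi\,\Cov(z^{(r)}_l)\,\Pi
\]
has norm at most $s_r$. For a unit vector $v$, condition on $c$ and use Lemma~\ref{lem:trans}(b) to get
\[
\Var\ip{v}{U_jc}\le\eta B^2+\Var\ip{M_j(\tau)^\top v}{c}\le\eta B^2+s_r .
\]
So $s_{r+1}\le s_r+\eta B^2$, with $s_0=0$.

(b) Unconditionally, each $z^{(r)}_l$ is rotationally invariant and bounded by $B$. Let $r\le g$, and let $l\ne l'$ satisfy $h_{jl}h_{jl'}\ne0$. The blocks $z^{(r)}_l$ and $z^{(r)}_{l'}$ are independent by (D). Hence
\begin{equation}\label{eq:orth}
\ip{e}{z^{(r)}_l}\doteq0,\qquad\ip{\Pi z^{(r)}_l}{\Pi z^{(r)}_{l'}}\doteq0,
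\end{equation}
since both second moments are at most $B^4/m$. Expanding \eqref{eq:game} gives $\nm{z^{(r+1)}_j}^2\doteq\beta^2+\lambda^2\sum_lh_{jl}^2\nm{z^{(r)}_l}^2$. The claim follows by induction. As $\sum_lh_{jl}^2=1$, the $L^2$ errors of the at most $g+1$ steps only add up.

(c) By conditional independence, $\ip{\Pi\bar w_l}{\Pi\bar w_{l'}}=\E[\ip{\Pi w_l}{\Pi w_{l'}}|\F_\tau]$ for $l,l'$ as above. So \eqref{eq:orth} also holds for the vectors $\bar w_l=\bar w_l(\tau)$. With $\psi=(\nm{\bar w_l}^2)_l$, we obtain
\[
\nm{\bar c_j(\tau)}^2\doteq\beta^2+\lambda^2(Q\psi)_j .
\]
By (b), $\E\psi_l^2\le\E\nm{w_l}^4\le1+o(1)$. Lemma~\ref{lem:graph}(c) then gives $(Q\psi)_j\approx\frac1n\sum_l\psi_l$. By \eqref{eq:trunc}, this average differs from $p(\tau)$ by at most $2\lambda^g$.
\end{IEEEproof}

\subsubsection{Applying Information-theoretic Inequalities}
The next lemma takes the place of Fano's inequality. Fix $\nu>0$ and an integer $K\ge1$, both independent of $N$.

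\begin{lemma}\label{lem:cap}
Let $U$ be a Haar distributed $m\times m$ orthogonal matrix, with $m>K+1$. Let $e_1,\dots,e_K$ be orthonormal vectors and $a_1,\dots,a_K$ arbitrary vectors, all measurable with respect to a $\sigma$-field $\F$. Let $P_k$ be the projection onto the span of $e_1,\dots,e_k$, with $P_0=0$, and put
\[
A_k=\nm{(I-P_{k-1})Ua_k}^2,\qquad D_k=\nm{(I-P_k)Ua_k}^2 .
\]
Then
\[
\E\sum_{k=1}^K\frac12\log\frac{A_k+\nu}{D_k+\nu}\le\frac{\I(U;\F)+K\log(2m)}{m-K-1}.
\]
\end{lemma}
\begin{IEEEproof}
First let the vectors be deterministic, and put $s=(m-K-1)/2$. Let $\mathcal H_k$ be generated by $U^\top e_1,\dots,U^\top e_k$. Since $\nm{Ua_k}=\nm{a_k}$, the variable $A_k$ is $\mathcal H_{k-1}$-measurable and $D_k$ is $\mathcal H_k$-measurable.

Given $\mathcal H_{k-1}$, the law of $U$ is invariant under left multiplication by orthogonal maps that fix $e_1,\dots,e_{k-1}$. So $(I-P_{k-1})Ua_k$ is uniform on a sphere in a space of dimension $m-k+1$. If $A_k>0$, the ratio $D_k/A_k$ therefore has the conditional law ${\rm Beta}(b,\frac12)$ with $b=(m-k)/2$. Using $D_k\le A_k$, $b-s\ge\frac12$ and the beta function $\mathrm B$, we get
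\[
\E\left[\Big(\frac{A_k+\nu}{D_k+\nu}\Big)^{s}\,\Big|\,\mathcal H_{k-1}\right]\le\frac{\mathrm B(b-s,\frac12)}{\mathrm B(b,\frac12)}\le\frac{\pi}{1/b}\le2m .
\]
If $A_k=0$, the left side equals $1$. So the product of these $K$ powers has mean at most $(2m)^K$.

Now apply the Donsker--Varadhan inequality with $\phi$ equal to the logarithm of this product. Take $P$ to be the joint law of $U$ and the vectors, and $P'$ the product of its two marginals.
\end{IEEEproof}

Take stopping times $0=\tau_0\le\tau_1\le\dots\le\tau_K=nT$ and write $p_k=p(\tau_k)$. We apply Lemma~\ref{lem:cap} to each group, in one of two ways.
\begin{itemize}
\item \emph{Choice I.} The times are arbitrary. Set $a_{j,k}=\bar c_j(\tau_k)$ and $\gamma_k=\beta^2+\lambda^2p_k$.
\item \emph{Choice II.} Here $K=T$ and $\tau_k=kn$. Set $a_{j,k}=\bar c_j(\tau_{k-1})$ and $\gamma_k=\beta^2+\lambda^2p_{k-1}$.
\end{itemize}

\begin{lemma}\label{lem:check}
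Under either choice, there are random variables $\mathsf A_k\ge\mathsf D_k\ge0$ such that
\[
\mathsf A_k\approx\gamma_k-p_{k-1},\qquad\mathsf D_k\approx\gamma_k-p_k,
\]
and such that $r_k=\frac12\log\frac{\mathsf A_k+\nu}{\mathsf D_k+\nu}$ satisfies $\E\sum_{k=1}^Kr_k\le TC+o(1)$.
\end{lemma}
\begin{IEEEproof}
We first show that
\begin{equation}\label{eq:Ma}
M_j(\tau_k)a_{j,k}\doteq\bar z_j(\tau_k).
\end{equation}
Under Choice I, this is \eqref{eq:factor}. Under Choice II, the difference is $M_j(\tau_k)\Delta$ with $\Delta=\bar c_j(\tau_k)-\bar c_j(\tau_{k-1})$. Condition on $\F_{\tau_{k-1}}$. Then $M_j(\tau_k)$ depends only on the new data of group $j$, while $\Delta$ depends only on those of the other groups, by (D). So the two are independent, by Lemma~\ref{lem:trans}(a). The vector $\Delta$ has mean zero, and its covariance is dominated by that of $c_j$. Lemmas~\ref{lem:cond}(a) and~\ref{lem:mean} give
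\[
\E\nm{M_j(\tau_k)\Delta}^2\le(g+1)B^2\eta\,\E\nm{M_j(\tau_k)}_F^2\le(g+1)B^2\eta\cdot6\,\mathcal I/m .
\]
By \eqref{eq:star} and Lemma~\ref{lem:trans}(c), $\mathcal I/m=O(n)$. This proves \eqref{eq:Ma}.

For each $j$, apply the Gram--Schmidt procedure to $\bar z_j(\tau_1),\dots,\bar z_j(\tau_K)$. If a step degenerates, choose the next orthonormal vector by a fixed rule. This gives nested $\F_{\tau_k}$-measurable projections $P_{j,k}$ of rank $k$ that fix $\bar z_j(\tau_k)$. The same holds for $k=0$, because $\bar z_j(0)=0$. Lemma~\ref{lem:trans}(b) and \eqref{eq:Ma} give
\[
P_{j,k}U_ja_{j,k}\doteq P_{j,k}M_j(\tau_k)a_{j,k}\doteq\bar z_j(\tau_k).
\]
Lemma~\ref{lem:cond}(a) at time $\tau_{k-1}$ gives $P_{j,k-1}z_j\doteq\bar z_j(\tau_{k-1})$. Hence
\[
P_{j,k-1}U_ja_{j,k}\doteq P_{j,k-1}\bar z_j(\tau_k)=\E[P_{j,k-1}z_j|\F_{\tau_k}]\doteq\bar z_j(\tau_{k-1}).
\]
Let $A_{j,k}\ge D_{j,k}$ be the quantities of Lemma~\ref{lem:cap} for group $j$. By Pythagoras' theorem and Lemma~\ref{lem:cond}(c),
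\begin{equation}\label{eq:AD}
A_{j,k}\approx\gamma_k-\nm{\bar z_j(\tau_{k-1})}^2,\qquad D_{j,k}\approx\gamma_k-\nm{\bar z_j(\tau_k)}^2 .
\end{equation}
Let $\mathsf A_k$ and $\mathsf D_k$ be their averages over $j$. These satisfy the first assertion. Lemmas~\ref{lem:cap} and~\ref{lem:trans}(c) give
\begin{equation}\label{eq:avg}
\frac1n\sum_j\E\sum_k\frac12\log\frac{A_{j,k}+\nu}{D_{j,k}+\nu}\le\frac{\mathcal I+nK\log(2m)}{n(m-K-1)}\le TC+o(1).
\end{equation}

It remains to move the average over $j$ inside the logarithms. Since $p_k-p_{k-1}\approx\mathsf A_k-\mathsf D_k\ge0$, we have $\gamma_{k+1}-\gamma_k\approx\omega_k$, where $\omega_k=\max\{\gamma_{k+1}-\gamma_k,0\}$. So \eqref{eq:AD} gives $A_{j,1}\approx\gamma_1$ and $A_{j,k+1}\approx D_{j,k}+\omega_k$. Define
\[
\Psi(d_1,\dots,d_K)=\log(\gamma_1+\nu)+\sum_{k<K}\log\Big(1+\frac{\omega_k}{d_k+\nu}\Big)-\log(d_K+\nu).
\]
This function is convex on $[0,\infty)^K$ and does not depend on $j$. Because $\log(\cdot+\nu)$ is Lipschitz on $[0,\infty)$,
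\[
\sum_k\log\frac{A_{j,k}+\nu}{D_{j,k}+\nu}\approx\Psi(D_{j,1},\dots,D_{j,K}),\qquad2\sum_kr_k\approx\Psi(\mathsf D_1,\dots,\mathsf D_K).
\]
Jensen's inequality over $j$ and \eqref{eq:avg} complete the proof.
\end{IEEEproof}

\subsubsection{Choosing the Stopping Times}
Let $d=\nm{x_{T+1}-x^\star}^2/n$ be the relative squared error of the scheme. For $s\ge0$, put
\[
\Phi_\nu(s)=\frac12\log\frac{\beta^2+\nu}{\beta^2s+\nu}.
\]
This function is decreasing, convex and Lipschitz.

\begin{lemma}\label{lem:main}
Assume \eqref{eq:star}. For every $\nu>0$, there are random variables $\Lambda\ge0$ such that
\[
\E\Lambda\le TC+o(1),\qquad\Pr\big(\Phi_\nu(d)\le T\,\Gamma(\Lambda/T)+\nu\big)\to1 .
\]
\end{lemma}
\begin{IEEEproof}
Let $\hat x$ be the projection of the output onto the ball, so that $d\ge\nm{\hat x-x^\star}^2/n$. Put $\bar z=\bar z(nT)$. Since $\hat x$ is $\F_{nT}$-measurable, Lemma~\ref{lem:cond}(a) gives $\ip{\hat x}{z}\doteq\ip{\hat x}{\bar z}$. With \eqref{eq:trunc} and Lemma~\ref{lem:cond}(b), we obtain
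\[
\frac{\nm{\hat x-x^\star}^2}n\approx1-p(nT)+\frac{\nm{\hat x-\bar z}^2}n\ge1-p(nT).
\]
So it suffices to show that $\Phi_\nu(1-p(nT))\le T\Gamma(\Lambda/T)+\nu/2$, up to an error that tends to zero in probability. We take $\Lambda=\sum_kr_k$ from Lemma~\ref{lem:check}. With $v_k=\beta^2(1-p_k)$,
\begin{equation}\label{eq:tele}
\Phi_\nu(1-p(nT))=\sum_{k=1}^K\frac12\log\frac{v_{k-1}+\nu}{v_k+\nu}.
\end{equation}

\emph{Case 1: $T$ is constant.} Use Choice II. Then $v_{k-1}\approx\mathsf A_k$ and $v_k\approx\lambda^2\mathsf A_k+\beta^2\mathsf D_k$. Since $\lambda^2+\beta^2=1$,
\[
\frac12\log\frac{v_{k-1}+\nu}{v_k+\nu}\approx-\frac12\log\big(\lambda^2+\beta^2e^{-2r_k}\big)=\Gamma(r_k).
\]
By concavity, $\sum_k\Gamma(r_k)\le T\Gamma(\Lambda/T)$, as required.

\emph{Case 2: $T\to\infty$.} Fix $K\ge4\Phi_\nu(0)/\nu^2$ and use Choice I. For $0<k<K$, let $\tau_k$ be the first turn $t$ with $p(t)\ge k/K$, or $nT$ if there is none.

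A turn of group $j$ can change $\bar z_l$ only if $j$ is reachable from $l$ in at most $g$ steps. There are at most $B^2$ such $l$, and $\nm{\bar z_l}^2\le B^2$. So $|p(t)-p(t-1)|\le B^4/n\le1/B$, and hence $p_k\le k/K+1/B$. Moreover, either $p_{k-1}\ge(k-1)/K$ or $\tau_{k-1}=\tau_k=nT$. In both cases,
\[
p_k-p_{k-1}\le1/K+1/B .
\]
Put $\xi_k=e^{2r_k}-1=(\mathsf A_k-\mathsf D_k)/(\mathsf D_k+\nu)$. Since $\mathsf A_k-\mathsf D_k\approx p_k-p_{k-1}$, all the $\xi_k$ lie in $[0,2/(K\nu)]$ with probability tending to one.

Now $v_k\approx\mathsf D_k$ and $v_{k-1}\approx\mathsf D_k+\beta^2(\mathsf A_k-\mathsf D_k)$. So \eqref{eq:tele} gives
\[
\Phi_\nu(1-p(nT))\approx\frac12\sum_k\log(1+\beta^2\xi_k).
\]
For $\xi\ge0$, we have $\log(1+\beta^2\xi)\le\beta^2\xi\le\beta^2(1+\xi)\log(1+\xi)$. With probability tending to one, the right side is therefore at most $(1+\frac2{K\nu})\beta^2\Lambda$. The left side lies in $[0,\Phi_\nu(0)]$. By the choice of $K$, it is at most $\beta^2\Lambda+\nu/2$, up to an error that tends to zero in probability. Finally, $\E\Lambda$ is bounded and $T\to\infty$, so $T\Gamma(\Lambda/T)-\beta^2\Lambda\to0$ in probability.
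\end{IEEEproof}

We can now prove the theorem. Suppose that \eqref{eq:lowmse} or the first inequality in \eqref{eq:lowT} fails for the stated subclass. Then there are $\zeta>0$ and a sequence of schemes with $N\to\infty$ that satisfy, on the random game \eqref{eq:game}, one of the following:
\begin{enumerate}
\item[(i)] $\E d\le e^{-2T\Gamma(C)}-\zeta$;
\item[(ii)] $\Pr(d<\epsilon^2/R^2)\ge1-\delta$ and $T\,\Gamma(C/(1-\delta))\le\log(R/\epsilon)-\zeta$.
\end{enumerate}
In both cases $T\Gamma(C)$ is bounded. Concavity gives $\Gamma(C)\ge C\,\Gamma(C_0)/C_0$, so $TC$ is bounded. After passing to a subsequence, \eqref{eq:star} holds and Lemma~\ref{lem:main} applies.

In case (i), note that $\Phi_\nu$ is convex and bounded above, and that $\Gamma$ is concave and $1$-Lipschitz. Thus
\[
\Phi_\nu(\E d)\le\E\Phi_\nu(d)\le T\Gamma(C)+\nu+o(1).
\]
Equivalently, $\beta^2\E d+\nu\ge(\beta^2+\nu)e^{-2T\Gamma(C)-2\nu-o(1)}$. For small $\nu$, this contradicts (i).

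In case (ii), the event in Lemma~\ref{lem:main} and the event $\{d<\epsilon^2/R^2\}$ occur together with probability at least $1-\delta-o(1)$. Since $\Lambda\ge0$, their intersection contains an outcome with $\Lambda\le TC/(1-\delta)+o(1)$. At this outcome,
\[
\Phi_\nu(\epsilon^2/R^2)\le T\,\Gamma\big(C/(1-\delta)\big)+\nu+o(1).
\]
As $\nu\to0$, the left side tends to $\log(R/\epsilon)$. This contradicts (ii) and completes the proof.

\subsection{Proof of Theorem~\ref{th:upper}}\label{pf:upper}
Put $\theta=1-e^{-2C}$ and $\rho=e^{-2\Gamma(C)}=1-\theta(1-\lambda^2)$. If $\rho^T>1/2$, the output $0$ satisfies the mean-square bound. So assume $\rho^T\le1/2$.

\subsubsection{Noiseless Uplinks}
Let $v_k=9R^2e^{2C}\rho^{k-1}$. Player $i$ keeps a state $s^i_k$, with $s^i_1=0$, and plays it in iteration $k$. The signals and updates are
\[
y^i_k=\sqrt{\alpha/v_k}\,\big(f_i(s_k^{-i})-s^i_k\big),\qquad s^i_{k+1}=s^i_k+\theta\sqrt{v_k/\alpha}\;\hat y^i_k ,
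\]
and the output is $s_{T+1}$. Thus $s_{k+1}=(1-\theta)s_k+\theta f(s_k)+\xi_k$, where $\xi_k$ is centered and independent of $s_k$. Since $N\sigma^2/\alpha=(1-\theta)/\theta$, we have $\E\nm{\xi_k}^2=\theta(1-\theta)v_k$. Define
\[
a_k=\E\nm{s_k-x^\star}^2/v_k,\qquad b_k=\E\nm{f(s_k)-s_k}^2/v_k .
\]
Then $a_1\le(1-\theta)/9$, and iteration $k$ uses power $\alpha b_k$. For every $s\in\R^N$,
\begin{align*}
\nm{(1-\theta)s+\theta f(s)-x^\star}^2&=(1-\theta)\nm{s-x^\star}^2+\theta\nm{f(s)-x^\star}^2-\theta(1-\theta)\nm{f(s)-s}^2\\
&\le\rho\nm{s-x^\star}^2-\theta(1-\theta)\nm{f(s)-s}^2 .
\end{align*}
With $\chi=\theta(1-\theta)/\rho\in(0,1]$, this gives
\begin{equation}\label{eq:rec}
a_{k+1}\le a_k+\chi(1-b_k).
\end{equation}
The contraction property also gives $b_k\ge(1-\lambda)^2a_k$. So $a_k\le(1-\lambda)^{-2}$ for all $k$, by induction, and
\[
\E\nm{s_{T+1}-x^\star}^2\le\frac{9R^2e^{2C}}{(1-\lambda)^2}\,\rho^T .
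\]

We next check the power constraint. If $\theta\ge\frac12$, the last noise term alone gives $a_{T+1}\ge\theta(1-\theta)\ge(1-\theta)/2$. If $\theta<\frac12$, then $\nm{(1-\theta)s+\theta f(s)-x^\star}\ge(1-2\theta)\nm{s-x^\star}$, so
\[
a_{k+1}\ge(1-2\theta)^2a_k+\theta(1-\theta).
\]
Since $1-2\theta\le\rho$, it follows that $a_{T+1}\ge\frac14(1-(1-2\theta)^{2T})\ge\frac18$. In both cases, $a_{T+1}-a_1\ge(1-\theta)/72$. Summing \eqref{eq:rec} gives
\[
\sum_{k=1}^Tb_k\le T-\frac{1-\theta}{72}.
\]
So the power constraint holds, with a margin that does not depend on the game.

\subsubsection{Noisy Uplinks}
In iterations $1,\dots,T$, let player $i$ play $Gs^i_k$ for a large constant $G$, and let the USNs divide the received actions by $G$. The output is still $s_{T+1}$. The recursion has finitely many steps, and its Lipschitz constants do not depend on the game. Hence all states and signals differ from those above by $O(1/G)$ in $L^2$, uniformly over $\mathcal G_\lambda$. For large $G$, the power constraint still holds, and the mean-square bound holds with $10$ in place of $9$. The bound on $T^\star_{\epsilon,\delta}(\mathcal G_\lambda)$ follows from Markov's inequality.

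\section{Conclusion}\label{sec:conc}
For large $\lambda$-contractive games on a ball, with bounded capacity $C$ per player, we proved that no algorithm and no computation model has a better convergence exponent than $\Gamma(C)$. A linear scheme attains this exponent over Gaussian downlinks with equal variances. In this setting, $C/\Gamma(C)$ is the exact asymptotic factor by which the Kolmogorov-capacity bound of \cite{NNAE} can be improved. The exponent for a fixed number of players, and matching upper bounds for other channels, are not determined here.

\begin{thebibliography}{99}
\bibitem{NNAE} E. Nekouei, G. N. Nair, T. Alpcan, and R. J. Evans, ``Lower bounds on the complexity of solving two classes of non-cooperative games,'' arXiv:1701.06717, 2017. Journal version: ``Sample complexity of solving non-cooperative games,'' \emph{IEEE Trans. Inf. Theory}, 2020.
\bibitem{TL} J. N. Tsitsiklis and Z.-Q. Luo, ``Communication complexity of convex optimization,'' \emph{J. Complexity}, 1987.
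\bibitem{AK} D. Alistarh and J. H. Korhonen, ``Towards tight communication lower bounds for distributed optimisation,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{Ghadiri} M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye, ``Improving the bit complexity of communication for distributed convex optimization,'' arXiv:2403.19146, 2024.
\bibitem{VWW} S. S. Vempala, R. Wang, and D. P. Woodruff, ``The communication complexity of optimization,'' arXiv:1906.05832, 2019.
\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{AS} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' arXiv:1506.01900, 2015.
\bibitem{Ibrahim} A. Ibrahim, W. Azizian, G. Gidel, and I. Mitliagkas, ``Linear lower bounds and conditioning of differentiable games,'' arXiv:1906.07300, 2019.
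\bibitem{Shamir} O. Shamir, ``A simple complexity lower bound for solving $Ax=b$,'' arXiv:2609.10874, 2026.
\bibitem{CL} Y. Cui and V. K. N. Lau, ``Convergence-optimal quantizer design of distributed contraction-based iterative algorithms with quantized message passing,'' arXiv:1006.3919, 2010.
\bibitem{Magnusson} S. Magn\'usson, H. Shokri-Ghadikolaei, and N. Li, ``On maintaining linear convergence of distributed learning and optimization under limited communication,'' arXiv:1902.11163, 2019.
\bibitem{Ren} Z. Ren, C. Jiang, L. Wang, Y. Liu, and K. Ding, ``Distributed Nash equilibrium seeking with logarithmic bit rates over digital channels,'' arXiv:2608.12022, 2026.
\bibitem{LKH} C.-Y. Lin, V. Kostina, and B. Hassibi, ``Differentially quantized gradient methods,'' arXiv:2002.02508, 2020.
\bibitem{SK} J. P. M. Schalkwijk and T. Kailath, ``A coding scheme for additive noise channels with feedback---I: No bandwidth constraint,'' \emph{IEEE Trans. Inf. Theory}, 1966.
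\bibitem{TSM} S. Tatikonda, A. Sahai, and S. Mitter, ``Stochastic linear control over a communication channel,'' \emph{IEEE Trans. Autom. Control}, 2004.
\bibitem{KN} E. Kushilevitz and N. Nisan, \emph{Communication Complexity}. Cambridge Univ. Press, 1997.
\bibitem{Montanari} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, 2008.
\bibitem{Eldan} R. Eldan, ``Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation,'' \emph{Probab. Theory Relat. Fields}, 2020.
\bibitem{HSW} J. M. Harrison, U. Smilansky, and B. Winn, ``Quantum graphs where back-scattering is prohibited,'' \emph{J. Phys. A}, 2007.
\bibitem{Paley} R. E. A. C. Paley, ``On orthogonal matrices,'' \emph{J. Math. and Phys.}, 1933.
\bibitem{LPS} A. Lubotzky, R. Phillips, and P. Sarnak, ``Ramanujan graphs,'' \emph{Combinatorica}, 1988.
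\end{thebibliography}
\end{document}
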